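# A sharp condition on the smoothing parameters of a QP-free algorithm for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The QP-free algorithm of Li and Zhang smooths the Fischer–Burmeister function in a disc, and halves the radius whenever an iterate enters the disc. We determine which sequences of radii can be used in such a rule. Firstly, two safeguards are added, and halving is replaced by an arbitrary positive nonincreasing null sequence $\{a_j\}$. Secondly, under a linear independence condition and the usual assumptions on the iterates and Hessian estimates, C-stationarity of all accumulation points is shown to be guaranteed if and only if $\sup_j a_j^{-1}\sum_{l\ge j}a_l=\infty$. Strict complementarity is not assumed. The condition admits sequences that decrease arbitrarily fast, but no geometric sequence. Finally, we give a problem with strict complementarity at every feasible point on which the original algorithm, with a constant positive definite Hessian estimate and a suitable initial radius, converges to nonstationary points from an open set of starting points.

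**Keywords:** Complementarity constraints; QP-free algorithm; Smoothing parameter; Global convergence; Counterexample

## 1 Introduction

This paper concerns the mathematical program with complementarity constraints (MPCC)

$$
\min\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\qquad 0\le F(x,y)\perp y\ge0, \tag{1}
$$

with $x\in\mathbb R^n$, $y\in\mathbb R^m$, and continuously differentiable $f,g,F$ taking values in $\mathbb R,\mathbb R^{m_g},\mathbb R^m$. Its theory and applications are described in [1].

Li and Zhang [2] proposed an interior point QP-free algorithm for (1). They express complementarity by the Fischer–Burmeister function, smooth it in a disc of radius $\varepsilon$ as in [3], and treat the resulting equations by the one-sided penalty of Mayne and Polak [4]. The search direction comes from two linear systems, following [5, 6]. The radius is halved whenever an iterate enters the disc. Their convergence theorem assumes lower-level strict complementarity (LLSC) at the accumulation points. We ask how far this assumption and this rule can be relaxed.

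Stationarity without LLSC is known for methods that monitor progress on their subproblems [7–9]. For example, the method of Xu, Ye and Zhang [9] reduces the smoothing only when the search direction is small, and yields stationarity along that subsequence. The rule of [2] makes no such test. For prescribed smoothing parameters, the customary requirement is that their sum diverge, and Tao [10] shows that this cannot be omitted for a variable-smoothing splitting method. The closest earlier counterexample for MPCCs is due to Leyffer [11]. It concerns the penalty interior point algorithm of [1], which stalls because its trust region shrinks with the infeasibility.

For the method of [2], the dividing line turns out not to be summability. Let $1=a_0\ge a_1\ge\cdots>0$ tend to zero, and let the radius after $j$ visits to the disc be $\varepsilon_0a_j$. We call $\{a_j\}$ the *schedule* and put

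$$
K=\sup_{j\ge0}\frac1{a_j}\sum_{l\ge j}a_l . \tag{2}
$$

We add two safeguards to the method, and assume linear independence, bounded iterates and the Hessian conditions of [2]. The results are as follows.

(a) If $K=\infty$, every accumulation point is C-stationary, without LLSC (Theorem 1).

(b) If $K<\infty$, this guarantee fails, even for problems satisfying LLSC at every feasible point. The failure occurs for every sufficiently large initial penalty parameter, with Hessian estimates arbitrarily close to the identity (Theorem 2 and Corollary 1).

(c) For halving, with the algorithmic constants of [2], a suitable initial radius and a constant Hessian estimate, failure can occur from an open set of starting points (Theorem 3). The safeguards are never used in these runs, so Lemma 4 and Theorem 1 of [2] do not hold as stated.

(d) A small change in the update of the slack variables restores the guarantee for every schedule (Theorem 1).

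The reason for (2) is that the iterates lie outside a convex set. Near a nonstationary point, every step moves them farther from its boundary, and only a reduction of $\varepsilon$ can bring the boundary back. A run can therefore stall only if its remaining length is $O(\varepsilon)$, although each step has length at least a multiple of the current radius.

## 2 Preliminaries and reformulation

Throughout, $e$ is a vector of ones, $E$ is an identity matrix and $\|\cdot\|$ is the Euclidean norm.

**Definition 1** ([1, 12]) A feasible point of (1) is *weakly stationary* if there are multipliers with

$$
\nabla f+\nabla g\,\lambda-\nabla F\,\omega-\begin{pmatrix}0\\ \mu\end{pmatrix}=0,\qquad \lambda\ge0,\quad\lambda^{\rm T}g=0,\qquad \omega_iF_i=\mu_iy_i=0\quad\forall i .
$$

It is *C-stationary* if they can be chosen with $\omega_i\mu_i\ge0$ for all $i$. It satisfies *LLSC* if $(y_i,F_i)\ne(0,0)$ for all $i$. Under LLSC, both notions coincide with KKT stationarity in the sense of [2].

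For $w\in\mathbb R^2$, the Fischer–Burmeister function is $\psi_0(w)=e^{\rm T}w-\|w\|$. Its zeros are the nonnegative complementary pairs. For $\varepsilon>0$, the smoothing in [2, 3] is

$$
\psi_\varepsilon(w)=\begin{cases}\psi_0(w),&\|w\|\ge\varepsilon,\\[2pt] e^{\rm T}w-\dfrac{\|w\|^2}{2\varepsilon}-\dfrac\varepsilon2,&\|w\|<\varepsilon .\end{cases} \tag{3}
$$

**Proposition 1** *Let $\varepsilon>0$ and $0\le\varepsilon'\le\varepsilon$.*

(1) *The function $\psi_\varepsilon$ is concave. Its gradient $e-w/\max\{\|w\|,\varepsilon\}$ has entries in $[0,2]$ and Lipschitz constant $1/\varepsilon$.*

(2) $0\le\psi_{\varepsilon'}-\psi_\varepsilon\le(\varepsilon-\varepsilon')/2$.

(3) $\psi_{\varepsilon'}\big(w-(0,\varepsilon-\varepsilon')\big)\le\psi_\varepsilon(w)$.

*Proof* We have

$$
\psi_\varepsilon(w)=\min_{\|u\|\le1}\Big\{(e-u)^{\rm T}w-\frac\varepsilon2\big(1-\|u\|^2\big)\Big\},
$$

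also for $\varepsilon=0$. For $\varepsilon>0$, the minimizer is the projection of $w/\varepsilon$ onto the unit disc. This gives (1) and (2). The substitution in (3) changes the expression in braces by $-\frac12(\varepsilon-\varepsilon')[u_1^2+(1-u_2)^2]\le0$. □

Introduce slack variables $v\in\mathbb R^m$, and write

$$
z=(x,y,v),\qquad w_i=(y_i,v_i),\qquad c^\varepsilon(z)=\big(v-F(x,y),\ \psi_\varepsilon(w_1),\dots,\psi_\varepsilon(w_m),\ g(x,y)\big).
$$

Let $\mathcal E$ index the first $2m$ components and $\mathcal I$ the others, and let $\tilde e$ be the indicator vector of $\mathcal E$. The constraints of (1) are equivalent to $c^0_{\mathcal E}=0$, $c^0_{\mathcal I}\le0$. The algorithm works in the interior of the problem

$$
\min\ f_{r,\varepsilon}(z):=f(x,y)-r\sum_{i\in\mathcal E}c_i^\varepsilon(z)\quad\text{s.t.}\quad c^\varepsilon(z)\le0 . \tag{4}
$$

Let $\mathcal A(z)$ be the set of gradient matrices of $c^0$ at $z$, where any vector $e-u$ with $\|u\|\le1$ may serve as $\nabla\psi_0(w_i)$ if $w_i=0$.

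**Definition 2** A point $z$ is a *generalized KKT point* if there are $A\in\mathcal A(z)$ and $\lambda$ with

$$
\nabla_z f+A\lambda=0,\qquad c^0_{\mathcal E}(z)=0,\qquad 0\le\lambda_{\mathcal I}\perp-c^0_{\mathcal I}(z)\ge0 .
$$

**Proposition 2** *If $z$ is a generalized KKT point, then $v=F(x,y)$ and $(x,y)$ is C-stationary.*

*Proof* Feasibility is clear. Let $(p_i,p_i')\ge0$ be the vector used for $\nabla\psi_0(w_i)$. The $v$-rows give $\lambda_i=-p_i'\lambda_{m+i}$. Put $\omega_i=\lambda_i$ and $\mu_i=-p_i\lambda_{m+i}$, so that $\omega_i\mu_i\ge0$. Moreover, $p_i=0$ if $y_i>0$, and $p_i'=0$ if $v_i>0$. The other rows give the equation in Definition 1. □

## 3 Description of the algorithm

We use a generalized linear independence condition of the kind considered in [7].

**Assumption 1** If $c^0(z)\le0$ and $A\in\mathcal A(z)$, then the columns of $A$ with $i\in\mathcal E$ or $c_i^0(z)=0$ are linearly independent.

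Where all $w_i\ne0$, this is the rank condition expressed by Assumptions 1–2 of [2]. Where some $w_i=0$, it is required for every generalized gradient.

**Algorithm B**

*Step 0.* (Initialization) Choose $\alpha\in(0,\frac12)$; $\beta,\theta,\vartheta\in(0,1)$; $r_0,\varepsilon_0,C,\nu,\gamma_1,\dots,\gamma_4>0$; $\tau>1$; $q>2$; $0<s_{\min}<s_{\max}$; and a schedule. Choose $z^0$ with $c^{\varepsilon_0}(z^0)<0$ and $s^0\in[s_{\min},s_{\max}]^{2m+m_g}$. Set $r=r_0$, $\tilde\lambda^0=s^0$ and $k=j_0=0$.

*Step 1.* (Working set) With $c^k=c^{\varepsilon_k}(z^k)$, put

$$
\Phi_k=\big(\nabla_z f(z^k)+\nabla c^{\varepsilon_k}(z^k)\tilde\lambda^k,\ \ c^k_{\mathcal E},\ \ \min\{-c^k_{\mathcal I},\tilde\lambda^k_{\mathcal I}\}\big),
$$

$$
J_k=\mathcal E\cup\{i\in\mathcal I\mid c_i^k+\|\Phi_k\|^\vartheta\ge0\}.
$$

Let $A_k$ have the columns $\nabla c_i^{\varepsilon_k}(z^k)$, and let $G_k=\operatorname{diag}(c_i^k)$ and $S_k=\operatorname{diag}(s_i^k)$, all for $i\in J_k$. Multipliers outside $J_k$ are set to zero.

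*Step 2.* (Matrix) Choose a symmetric $H_k$ such that $\Lambda_k=H_k-A_kS_kG_k^{-1}A_k^{\rm T}$ is positive definite.

*Step 3.* (Search direction)

(1) Solve

$$
M_k\begin{pmatrix}\hat d^k\\ \hat\lambda^k\end{pmatrix}=\begin{pmatrix}-\nabla f_{r,\varepsilon_k}(z^k)\\0\end{pmatrix},\qquad M_k=\begin{pmatrix}H_k&A_k\\S_kA_k^{\rm T}&G_k\end{pmatrix}. \tag{5}
$$

(2) Replace $r$ by $\tau r$ and repeat (1) if

$$
\|\hat d^k\|\le\gamma_1,\qquad\hat\lambda^k\ge-\gamma_2e,\qquad \min_{1\le i\le m}\min\{\hat\lambda_i^k-\gamma_3,\ \hat\lambda_{m+i}^k-\gamma_4\}\le0 . \tag{6}
$$

(3) Compute

$$
\begin{aligned}
\varpi_i^k&=\min\{0,\,-(\max\{-\hat\lambda_i^k,0\})^\nu-Cc_i^k\},\quad i\in J_k,\qquad T_k=\|\hat d^k\|^q+\|\varpi^k\|,\\
\zeta_k&=\nabla f_{r,\varepsilon_k}(z^k)^{\rm T}\hat d^k-(\hat\lambda^k)^{\rm T}S_k^{-1}\varpi^k,\qquad b_k=T_ke^{\rm T}\hat\lambda^k+(\hat\lambda^k)^{\rm T}S_k^{-1}\varpi^k .
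\end{aligned}
$$

Let $\varrho_k=1$ if $b_k\le0$, and $\varrho_k=\min\{1,(1-\theta)|\zeta_k|/b_k\}$ otherwise.

(4) Solve

$$
M_k\begin{pmatrix}d^k\\ \lambda^k\end{pmatrix}=\begin{pmatrix}-\nabla f_{r,\varepsilon_k}(z^k)\\ \eta^k\end{pmatrix},\qquad\eta^k=(1-\varrho_k)\varpi^k-\varrho_kT_kS_ke . \tag{7}
$$

*Step 4.* (Line search) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $c^{\varepsilon_k}(z^k+td^k)<0$ and

$$
f_{r,\varepsilon_k}(z^k+td^k)\le f_{r,\varepsilon_k}(z^k)+\alpha t\nabla f_{r,\varepsilon_k}(z^k)^{\rm T}d^k . \tag{8}
$$

*Step 5.* (Update) Put $\tilde z=z^k+t_kd^k$. Set $j_{k+1}=j_k+1$ if $\|\tilde w_i\|<\varepsilon_k$ for some $i$, and $j_{k+1}=j_k$ otherwise. Set $\varepsilon_{k+1}=\varepsilon_0a_{j_{k+1}}$. Obtain $z^{k+1}$ from $\tilde z$ by subtracting $\varepsilon_k-\varepsilon_{k+1}$ from $\tilde v_i$ for each $i$ with $\psi_{\varepsilon_{k+1}}(\tilde w_i)\ge0$; we call this a *shift*. Set

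$$
s_i^{k+1}=\min\{\max\{\|d^k\|^2+s_{\min},\lambda_i^k\},s_{\max}\},\qquad \tilde\lambda^{k+1}=\hat\lambda^k-r\tilde e .
$$

Increase $k$ by one and return to Step 1.

**Algorithm B′** is the variant that shifts every $i$ with $\|\tilde w_i\|<\varepsilon_k$.

*Remark 1* For $a_j=2^{-j}$, Algorithm B is Algorithm A of [2] with the stopping test omitted and two safeguards. (We read formula (22) of [2] with the exponent $q$, as it is used in (19), (38) and (54) there.)

The first safeguard is the test (6), which follows [13]. Algorithm A increases $r$ only when (6) and further conditions hold. The second is the shift. It acts only when the new iterate would not be strictly feasible for the new radius, a case that [2] does not treat.

The stopping test of Algorithm A requires all pairs $w_i$ to be outside the disc. Hence a run with $a_j=2^{-j}$ is also a run of Algorithm A if (6) never holds, no shift occurs, and some pair is always in the disc.

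Lemma 1, and Lemmas 3 and 4 below, adapt arguments from [2, 5, 13].

**Lemma 1** *Both algorithms are well defined, and $c^k<0$ for all $k$. Moreover,*

$$
\zeta_k=-(\hat d^k)^{\rm T}\Lambda_k\hat d^k-\sum_{i\in J_k}\frac{\hat\lambda_i^k\varpi_i^k}{s_i^k}<0,\qquad \nabla f_{r,\varepsilon_k}(z^k)^{\rm T}d^k=\zeta_k+\varrho_kb_k\le\theta\zeta_k, \tag{9}
$$

*and each term of the sum is nonnegative.*

*Proof* Assume $c^k<0$ and omit the index $k$. The matrix $M$ is nonsingular because $\Lambda$ is the Schur complement of $G$. From (5) and (7),

$$
\Lambda\hat d=-\nabla f_{r,\varepsilon},\qquad\hat\lambda=-G^{-1}SA^{\rm T}\hat d,\qquad\Lambda d=-\nabla f_{r,\varepsilon}-AG^{-1}\eta .
$$

The $v$-components of $\nabla f_{r,\varepsilon}$ are at most $-r$. Thus $\hat d\ne0$, and $\|\hat d\|\to\infty$ as $r\to\infty$, so the loop in Step 3 ends.

We have $\varpi_i\le0$, with equality if $\hat\lambda_i\ge0$. The displayed equations also give

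$$
\nabla f_{r,\varepsilon}^{\rm T}d=\nabla f_{r,\varepsilon}^{\rm T}\hat d-\hat\lambda^{\rm T}S^{-1}\eta=\zeta+\varrho b .
$$

Since $\varrho b\le(1-\theta)|\zeta|$, (9) follows and the line search ends. Finally, $c^{k+1}<0$ by Proposition 1(3), because a shift also lowers $v_i-F_i$. □

## 4 Global convergence

The next assumption is Assumption 3 of [2] with LLSC deleted. Lemmas 2–5 apply to both algorithms, under Assumptions 1 and 2.

**Assumption 2** The sequences $\{z^k\}$ and $\{H_k\}$ are bounded, and $\Lambda_k\succeq\sigma E$ for some $\sigma>0$ and all $k$.

**Lemma 2** *If $z^k\to z^*$ along a subsequence, then along it $c^k\to c^0(z^*)\le0$, and every accumulation point of $\nabla c^{\varepsilon_k}(z^k)$ lies in $\mathcal A(z^*)$.*

*Proof* If $j_k\to\infty$, then $\varepsilon_k\to0$ and Proposition 1 applies. Otherwise $\|w_i^k\|\ge\varepsilon_k$ for all $i$ and large $k$, so $c^{\varepsilon_k}$ and $c^0$ have the same values and gradients at $z^k$. □

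**Lemma 3** *The parameter $r$ is eventually constant, and $\hat d^k,\hat\lambda^k,d^k,\lambda^k$ are bounded.*

*Proof* Suppose that (6) holds at infinitely many iterations, so that $r\to\infty$. Take a subsequence of them with $z^k\to z^*$ and $J_k$ constant, and consider solutions of (5) that satisfy (6). Then $\hat d^k$ is bounded, and

$$
A_k(\hat\lambda^k-r\tilde e)=-\nabla_zf(z^k)-H_k\hat d^k .
$$

If $i\in\mathcal I$ and $c_i^0(z^*)<0$, the second block of (5) bounds $\hat\lambda_i^k$. Assumption 1 then bounds the other components of $\hat\lambda^k-r\tilde e$. Hence $\hat\lambda^k_i\to\infty$ for all $i\in\mathcal E$, contrary to (6).

Next we bound $M_k^{-1}$. Take any subsequence on which $J_k$ is constant and $z^k,H_k,A_k,S_k$ converge. It suffices to show that the limit $M_*$ is nonsingular. Let $M_*(d,\lambda)=0$, let $A_{*i}$ be the columns of $A_*$, and put $J^0=\{i\in J_k\mid c_i^0(z^*)=0\}$. Then $A_{*i}^{\rm T}d=0$ for $i\in J^0$, and

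$$
d^{\rm T}H_*d+\sum_{i\in J_k\setminus J^0}\frac{s_i^*(A_{*i}^{\rm T}d)^2}{|c_i^0(z^*)|}=0 .
$$

By Assumption 1, there are vectors $p^k\to d$ orthogonal to the columns of $A_k$ indexed by $J^0$. The left side above equals $\lim(p^k)^{\rm T}\Lambda_kp^k\ge\sigma\|d\|^2$, so $d=0$. Then $\lambda_i=0$ outside $J^0$, and Assumption 1 gives $\lambda=0$. The bounds now follow from (5) and (7). □

**Lemma 4** *Suppose that an accumulation point $z^*$ is not a generalized KKT point. Then there are $\bar c>0$ and a ball $N$ centered at $z^*$ such that, for all large $k$ with $z^k\in N$,*

$$
\zeta_k\le-\bar c,\qquad\nabla c_i^{\varepsilon_k}(z^k)^{\rm T}d^k\le-\bar c\quad\text{whenever }c_i^0(z^*)=0 . \tag{10}
$$

*Proof* Take any subsequence on which $z^k\to z^*$, $J_k$ is constant, and all the bounded quantities converge. It suffices to show that the left sides in (10) have negative limits.

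Suppose that $\Phi_k\to0$ on a further subsequence. Then $\tilde\lambda_i^k\to0$ for the inactive $i\in\mathcal I$, and Assumption 1 bounds the other components. In the limit, $z^*$ is a generalized KKT point, which is excluded. So $\|\Phi_k\|$ stays away from zero, and $J_k$ contains every $i$ with $c_i^0(z^*)=0$.

Suppose that $\zeta_k\to0$. By (9), $\hat d^k\to0$ and $\hat\lambda_i^k\varpi_i^k\to0$. The limit of (5) reads

$$
\nabla_zf(z^*)+A_*(\hat\lambda^*-r\tilde e)=0,\qquad c_i^0(z^*)\hat\lambda_i^*=0 .
$$

If $\hat\lambda_i^*<0$, then $c_i^0(z^*)=0$ and $\hat\lambda_i^k\varpi_i^k\to|\hat\lambda_i^*|^{1+\nu}>0$. Hence $\hat\lambda^*\ge0$. The first two conditions of (6) hold for large $k$, so the third fails. Therefore $\hat\lambda^*_{\mathcal E}>0$ and $c^0_{\mathcal E}(z^*)=0$, and again $z^*$ is a generalized KKT point.

Thus $\lim\zeta_k<0$. By their definitions and Lemma 3, $T_k$ and $\varrho_k$ stay away from zero. If $c_i^0(z^*)=0$, then (7) gives

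$$
\nabla c_i^{\varepsilon_k}(z^k)^{\rm T}d^k=\frac{\eta_i^k-c_i^k\lambda_i^k}{s_i^k}\le-\varrho_kT_k+o(1).\qquad\square
$$

**Lemma 5** *Let $z^*$ be as in Lemma 4. Then $z^k\to z^*$, and $w_i^*=0$ for some $i$. Moreover, $t_k\ge\bar a\varepsilon_k$ for some $\bar a>0$ and all large $k$.*

*Proof* Consider $k$ so large that $r$ is constant. Reducing $\varepsilon$ does not increase $f_{r,\varepsilon}$, and the shifts increase it by at most $3mr(\varepsilon_k-\varepsilon_{k+1})$. So the bounded sequence $V_k=f_{r,\varepsilon_k}(z^k)+3mr\varepsilon_k$ satisfies $V_{k+1}\le V_k+\alpha\theta t_k\zeta_k$. By (10), $\sum_{z^k\in N}t_k<\infty$. Since

$$
\|z^{k+1}-z^k\|\le t_k\|d^k\|+\sqrt m\,(\varepsilon_k-\varepsilon_{k+1}),
$$

the steps starting in $N$ have finite total length. After a sufficiently late iterate close to $z^*$, the sequence therefore never leaves $N$. Hence $z^k\to z^*$ and $\sum t_k<\infty$.

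There is $\bar t>0$ such that $c^{\varepsilon_k}(z^k+td^k)<0$ for all $t\in(0,\bar t]$ and large $k$. For components inactive at $z^*$, this follows from Lipschitz continuity, which is uniform in $\varepsilon$. For active components of $v-F$ and $g$, it follows from (10) and continuity of the gradients. For active components $\psi_{\varepsilon_k}(w_i)$, concavity and (10) give

$$
\psi_{\varepsilon_k}(w_i^k+td_{w_i}^k)\le\psi_{\varepsilon_k}(w_i^k)-\bar ct,\qquad t\ge0 . \tag{11}
$$

By (9), (10) and Proposition 1(1), the left side of (8) minus its right side is at most

$$
-(1-\alpha)\theta\bar ct+o(t)+\frac{rt^2\|d^k\|^2}{2\varepsilon_k},
$$

where $o(t)$ is uniform in $k$. This proves $t_k\ge\bar a\varepsilon_k$.

If all $w_i^*\ne0$, then $\nabla\psi_\varepsilon$ is Lipschitz near each $w_i^*$, uniformly in $\varepsilon$. The last term can then be replaced by $O(t^2)$, so $t_k$ stays away from zero. This contradicts $\sum t_k<\infty$. □

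**Theorem 1** *Let $\{z^k\}$ be generated by Algorithm B with $K=\infty$, or by Algorithm B′ with any schedule. Under Assumptions 1–2, every accumulation point $z^*$ is a generalized KKT point, so $(x^*,y^*)$ is C-stationary. If all these points satisfy LLSC, then they are KKT stationary and $\varepsilon_k$ is eventually constant.*

*Proof* Suppose that $z^*$ is not a generalized KKT point. By Lemma 5, $w_i^k\to0$ for some $i$. This forces $j_k\to\infty$ and $\varepsilon_k\to0$. The numbers $\pi_k=-\psi_{\varepsilon_k}(w_i^k)$ are positive and tend to zero.

For Algorithm B′, (11) and Proposition 1(3) give $\pi_{k+1}\ge\pi_k$ for large $k$, since the value of $\psi_\varepsilon$ at an unshifted pair does not change with the radius. This is a contradiction.

For Algorithm B, a shift cannot increase $\psi_{\varepsilon_{k+1}}$. So (11) and Proposition 1(2) give

$$
\pi_{k+1}\ge\pi_k+\bar ct_k-\tfrac12(\varepsilon_k-\varepsilon_{k+1}).
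$$

Summing from $k$ to infinity and using Lemma 5, we obtain

$$
\bar a\bar c\sum_{l\ge k}\varepsilon_l\le\bar c\sum_{l\ge k}t_l\le\frac{\varepsilon_k}2
$$

for all large $k$. The counter $j_k$ takes every nonnegative integer value. Hence $\sum_{l\ge j}a_l\le a_j/(2\bar a\bar c)$ for all large $j$, contrary to $K=\infty$.

Finally, if $j_k\to\infty$, then $\min_i\|w_i^{k+1}\|\le2\varepsilon_k$ infinitely often, so some accumulation point has a pair $w_i^*=0$. We now know that $v^*=F(x^*,y^*)$, so LLSC fails there. □

*Remark 2* We have $K=\infty$ whenever $a_{j+1}/a_j\to1$, for instance for the summable schedule $a_j=\exp(-j/\log(j+2))$. The same is true if the schedule has arbitrarily long constant stretches, as $a_j=2^{-\lceil\sqrt j\rceil^2}\le2^{-j}$ does. Such a schedule can be placed below any prescribed positive sequence for $j\ge1$. On the other hand, every geometric schedule has $K<\infty$, however slowly it decreases.

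## 5 Counterexamples

We first show that, when $K<\infty$, runs can stall near a point where LLSC fails, under a simple condition on the projected gradient. We then use such a run to build a problem with LLSC everywhere. For $B\subseteq\{1,\dots,m\}$, the subscript $B$ selects the $(y_i,v_i)$-components with $i\in B$.

**Theorem 2** *Let $K<\infty$, $m_g=0$, $c^0(\bar z)=0$ and $B=\{i\mid\bar w_i=0\}\ne\emptyset$. Let $\bar A\in\mathcal A(\bar z)$ use the gradient $e$ for each $i\in B$, and let $\bar d$ be the orthogonal projection of $-\nabla_zf(\bar z)$ onto $\ker\bar A^{\rm T}$. Suppose that $\bar A$ has full column rank and $\bar d_B\ne0$. Fix $h\in(1,1/\beta)$, $s^0$, and all parameters except $r_0$ and $\varepsilon_0$.*

*For every sufficiently large $r_0$, there is an open neighborhood $N$ of $\bar z$ with the following property. Let $z^*\in N$ satisfy*

$$
z_B^*=0,\qquad v^*<F(x^*,y^*),\qquad\psi_0(w_i^*)<0\quad(i\notin B). \tag{12}
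$$

*Then, for every sufficiently small $\varepsilon_0$, Algorithm B has a run with $H_k\in\{E,hE\}$ that converges to $z^*$. In this run (6) never holds, no shift occurs, $\|z_B^k\|<\varepsilon_k$, and (8) fails at $t=t_k/\beta$ for every $k$.*

*Proof* Write $r=r_0$ and $\varepsilon_k=\varepsilon_0a_k$, and put

$$
D=\|\bar d_B\|,\qquad P=(1-\alpha)\theta\|\bar d\|^2,\qquad\kappa=2P/D^2 .
$$

The constants are chosen in this order: a tolerance $\xi\in(0,1)$, a number $\bar u\in(0,\frac14]$, then $r$, $N$ and $\varepsilon_0$.

A. *Prescribed step sizes.* The number $\log_\beta h$ is not an integer. So there is $\upsilon>0$, depending only on $h$ and $\beta$, such that for each $k$ we can choose $h_k\in\{1,h\}$ and an integer power $t_k$ of $\beta$ with

$$
\beta(1+\upsilon)\le\frac{rt_k}{\kappa h_k\varepsilon_k}\le1-\upsilon . \tag{13}
$$

Set $H_k=h_kE$.

B. *Directions.* We claim that the constants can be chosen so that the following holds for all $k$, all $z\in N$ with $\|z_B\|\le\bar u\varepsilon_k$, and all $s\in[s_{\min},s_{\max}]^{2m}$. The test (6) fails, the output of Step 3 is continuous in $(z,s)$, and

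$$
\|d-\bar d/h_k\|\le\xi,\qquad\big|\nabla f_{r,\varepsilon_k}(z)^{\rm T}d+\theta\|\bar d\|^2/h_k\big|\le\xi . \tag{14}
$$

For $z$ near $\bar z$ and small $\varepsilon_0$, the gradient matrix is a continuous function $A(z,u)$ of $z$ and $u=z_B/\varepsilon_k$, with $A(\bar z,0)=\bar A$. First evaluate the formulas of Step 3 at $z=\bar z$, with $A=A(\bar z,u)$, $\|u\|\le\bar u$ and $G=0$.

Then $h_k\hat d$ is the projection of $-\nabla_zf(\bar z)$ onto $\ker A^{\rm T}$. It is as close to $\bar d$ as we wish if $\bar u$ is small. Both $\hat d$ and $\hat\lambda-re$ are independent of $r$. For large $r$, the third condition of (6) therefore fails, $\varpi=0$, $\zeta=-h_k\|\hat d\|^2$, and $b$ grows linearly in $r$. Consequently

$$
\varrho=(1-\theta)|\zeta|/b=O(1/r),\qquad d=\hat d+O(1/r),\qquad \zeta+\varrho b=\theta\zeta .
$$

For fixed $r$, these quantities are continuous in $(z,u,G,s)$, and $(u,s)$ ranges over a compact set. The true $G$ tends to zero as $(z,\varepsilon_0)\to(\bar z,0)$. This proves the claim.

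C. *Line search.* Let $z$ be as in part B. Let $R(t)$ be the left side of (8) minus its right side, divided by $t$. Then

$$
R(t)=(1-\alpha)\nabla f_{r,\varepsilon_k}(z)^{\rm T}d+Q(t)+o(1).
$$

Here $tQ(t)$ is the linearization error of the convex function $-r\sum_{i\in B}\psi_{\varepsilon_k}(w_i)$, so $Q$ is nondecreasing. The term $o(1)$ comes from the remaining smooth terms. For fixed $r$, it tends to zero with $t$, uniformly in $k,z,s$ and small $\varepsilon_0$.

If $r$ is large and $t\le t_k/\beta$, the pairs in $B$ stay in the disc by (13). Thus $Q(t)=rt\|d_B\|^2/(2\varepsilon_k)$, and (14) gives

$$
(1-\alpha)\nabla f_{r,\varepsilon_k}(z)^{\rm T}d+Q(t)=\frac P{h_k}\Big(\frac{rt}{\kappa h_k\varepsilon_k}-1\Big)+O(\xi),
$$

with a constant independent of $r$. Choose $\xi$ so that the error is at most $\upsilon P/(2h)$. By (13) and the monotonicity of $Q$, there is $\bar t\in(0,1]$ such that, for all small $\varepsilon_0$,

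$$
R(t_k)<0,\qquad R(t)>0\quad\text{for }t_k/\beta\le t\le\bar t .
$$

The same $\bar t$ remains valid when $N$ and $\varepsilon_0$ are decreased.

Now let $t\in[\bar t,1]$. For $i\in B$ we have $e^{\rm T}\bar d_{w_i}=0$, so $-\psi_0(\bar d_{w_i})=\|\bar d_{w_i}\|$. For small $\xi$, it follows that $-\sum_{i\in B}\psi_0(d_{w_i})\ge D/(2h)$. If $z+td$ is feasible for (4), all its penalty terms are nonnegative. Keeping only the terms $-r\psi_{\varepsilon_k}$ with $i\in B$, we get

$$
f_{r,\varepsilon_k}(z+td)-f_{r,\varepsilon_k}(z)\ge t\Big(\frac{rD}{2h}-L\Big)-o(1).
$$

Here $L$ bounds the slope of $f$ along the segment and is independent of $r$, and $o(1)\to0$ as $(z,\varepsilon_0)\to(\bar z,0)$. For $r>2hL/D$ and small $N$ and $\varepsilon_0$, the right side is positive. So Step 4 rejects every trial step larger than $t_k$.

D. *Construction of the run.* Let $\mathcal X$ be the set of sequences $(d^k,s^{k+1})_{k\ge0}$ with $\|d^k-\bar d/h_k\|\le\xi$ and $s^{k+1}\in[s_{\min},s_{\max}]^{2m}$. It is convex, and compact in the product topology. For an element of $\mathcal X$, define

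$$
z^k=z^*-\sum_{l\ge k}t_ld^l .
$$

By (2) and (13), for large $r$,

$$
\|z^k-z^*\|\le\frac{(\|\bar d\|+1)\kappa hK}{r}\,\varepsilon_k\le\bar u\varepsilon_k . \tag{15}
$$

So part B applies at every $z^k$ when $\varepsilon_0$ is small. Replace each $(d^k,s^{k+1})$ by the direction and weights that Steps 3 and 5 compute from $(z^k,s^k,\varepsilon_k,H_k)$. This maps $\mathcal X$ into itself. The map is continuous, since the series converge uniformly on $\mathcal X$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

Take such a fixed point. By (3), $\psi_\varepsilon(w)<0$ when $\|w\|\le\varepsilon/4$. Together with (12) and (15), this shows that $z^k$ and $z^{k+1}=z^k+t_kd^k$ are strictly feasible for the radius $\varepsilon_k$, if $\varepsilon_0$ is small. By part C, Step 4 returns $t_k$. The pairs in $B$ remain in the disc, so the counter advances at every iteration. No shift occurs, because $z^{k+1}$ is also strictly feasible for $\varepsilon_{k+1}$. Hence $\{z^k\}$ is the required run. □

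For $\chi>0$, let $\varphi_\chi$ be a smooth, convex, positive function that equals $|x|$ for $|x|\ge\chi$ and whose derivative vanishes only at $0$. A standard mollification of $|x|$ has these properties. Both examples below have $m=1$, $m_g=0$ and

$$
F(x,y)=y+\varphi_\chi(x_1). \tag{16}
$$

The feasible set is $\{y=0\}$, and $F>0$ on it. So LLSC holds at every feasible point, and weak stationarity means $\nabla_xf(x,0)=0$.

The $(y,v)$-parts of the two constraint gradients are $(-1,1)$ and a nonzero nonnegative vector. They are always independent, which gives our Assumption 1 and Assumption 4 of [2]. Assumptions 1–2 of [2] hold because $\nabla_yF=1$ and $m_g=0$.

**Corollary 1** *Fix a schedule and all parameters except $r_0$ and $\varepsilon_0$. The following statements are equivalent.*

(1) $K=\infty$.

(2) *For every problem, all $r_0,\varepsilon_0$, and every run of Algorithm B satisfying Assumptions 1–2, all accumulation points are C-stationary.*

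(3) *Statement (2) holds with "weakly stationary" in place of "C-stationary", for the problems with $n=m=1$, $m_g=0$, a strongly convex quadratic objective and LLSC at every feasible point.*

*Proof* Theorem 1 shows that (1) implies (2), and (2) clearly implies (3). Suppose that $K<\infty$, and first consider

$$
f=\tfrac12(x+1)^2+\tfrac12y^2,\qquad F=y+x,\qquad\bar z=0 .
$$

The columns of $\bar A$ are $(-1,-1,1)$ and $(0,1,1)$, so $\bar d=-\frac13(2,-1,1)$. For each large $r_0$, and for small $\chi$ and then small $\varepsilon_0$, Theorem 2 gives a run converging to $(2\chi,0,0)$. By (15), we may assume $x^k>\chi$ for all $k$. Since $f_{r,\varepsilon}$ is convex, (8) fails for all $t\ge t_k/\beta$.

Now replace $F$ by (16). This changes nothing near the iterates. Elsewhere it can only increase $f_{r,\varepsilon}$, because $\varphi_\chi(x)\ge x$. The rejected trial steps are therefore still rejected, and the same sequence is a run for the new problem. It satisfies Assumption 2, since $\Lambda_k\succeq H_k\succeq E$. But $(x^k,y^k)\to(2\chi,0)$, while the only weakly stationary point is $(-1,0)$. So (3) fails. □

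The starting points in Theorem 2 are specially constructed. For halving, the failure can also be stable under changes of the starting point. We use the constants from Section 5 of [2]:

$$
\begin{gathered}
\alpha=0.49,\quad\beta=\vartheta=0.5,\quad\theta=0.99,\quad q=3,\quad\tau=2,\quad C=100,\\
r_0=\nu=\gamma_1=\dots=\gamma_4=1,\qquad s_{\min}=10^{-5},\quad s_{\max}=10^{20}.
\end{gathered} \tag{17}
$$

Let $n=2$, let $F$ be given by (16), and for $\delta\in(0,1)$ put

$$
f(x,y)=(1-\delta)\big(y+F(x,y)\big)+\frac{\delta^3}2(x_2-2)^2 . \tag{18}
$$

The only weakly stationary point is the global minimizer $x=(0,2)$, $y=0$. Put $\bar s=4+s_{\min}$, and define a positive definite matrix $H$ by

$$
d^{\rm T}Hd=(d_v-d_y-d_{x_1})^2+\delta^3d_{x_2}^2+2\bar s\,(d_y^2+d_v^2).
$$

**Theorem 3** *There are $\delta,\chi>0$ such that the following holds whenever $2\bar s\varepsilon_0$ is a sufficiently small integer power of $\frac12$. Apply Algorithm A of [2], or Algorithm B with $a_j=2^{-j}$, to the problem (16), (18), with the constants (17), $H_k=H$ and $s^0=\bar se$. From every starting point in the open set*

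$$
2\chi<x_1<3\chi,\qquad|x_2|<\delta/2,\qquad\|(y,v)/\varepsilon_0-2\delta e\|<\delta/2,
$$

*the radius is halved at every iteration, and $(x^k,y^k)$ converges to a feasible point that satisfies LLSC and is not weakly stationary. Assumptions 1–4 of [2] hold.*

*Proof* Write $w=(y,v)$, $u=w/\varepsilon$ and $c_1=v-F$. We choose $\delta$ small, then $\chi$, then $\varepsilon_0$. Consider one iteration from a state satisfying

$$
|x_1-\tfrac52\chi|\le\chi,\qquad|x_2|\le\delta,\qquad\|u-2\delta e\|\le\delta/2,\qquad|s_2-\bar s|\le5\delta . \tag{19}
$$

Such a point is strictly feasible. For $x_1>\chi$, the variables $(c_1,x_2,w)$ are linear coordinates in which $H$ is diagonal. Inside the disc,

$$
f_{1,\varepsilon}=-(2-\delta)c_1+\frac{\delta^3}2(x_2-2)^2-\delta e^{\rm T}w+\frac{\|w\|^2}{2\varepsilon}+\frac\varepsilon2 . \tag{20}
$$

Put $p=\nabla_wf_{1,\varepsilon}=u-\delta e$ and $\ell=\nabla\psi_\varepsilon(w)=e-u$. For small $\delta$, (19) gives

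$$
0.9\delta\le\|p\|\le2\delta,\qquad \ell^{\rm T}p\ge\delta,\qquad s_2\|\ell\|^2=2\bar s+O(\delta).
$$

Let $p_\parallel$ and $p_\perp$ be the components of $p$ parallel and orthogonal to $\ell$.

First evaluate Step 3 with $G=0$. The system (5) separates and gives

$$
\hat d_{c_1}=0,\quad\hat d_{x_2}=2-x_2,\quad\hat d_w=-\frac{p_\perp}{2\bar s},\quad\hat\lambda_1=2-\delta,\quad\hat\lambda_2=-\frac{\ell^{\rm T}p}{\|\ell\|^2}<0 .
$$

Thus $\|\hat d\|\ge2-\delta>\gamma_1$, so (6) fails. Moreover, $\varpi=(0,\hat\lambda_2)$, $b>1$, and

$$
\zeta=-\frac{\|p_\perp\|^2}{2\bar s}-\frac{\|p_\parallel\|^2}{s_2\|\ell\|^2}-\delta^3(2-x_2)^2=-\frac{\|p\|^2}{2\bar s}+O(\delta^3).
$$

Hence $\varrho=(1-\theta)|\zeta|/b=O(\delta^2)$. The second block of (7) gives $d_{c_1}=O(\delta^2)$ and $\ell^{\rm T}d_w=\hat\lambda_2/s_2+O(\delta^2)$. The component of $d_w$ orthogonal to $\ell$ is $\hat d_w$. Therefore

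$$
\begin{gathered}
d_w=-\frac p{2\bar s}+O(\delta^2),\qquad\nabla f_{1,\varepsilon}^{\rm T}d=-\frac{\theta\|p\|^2}{2\bar s}+O(\delta^3),\\
\|d\|^2=(2-x_2)^2+O(\delta^2),\qquad\lambda_2=O(\delta).
\end{gathered} \tag{21}
$$

The true matrix $G$ is $O(\chi+\varepsilon_0)$. For fixed $\delta$, the output of Step 3 is continuous at $G=0$, uniformly over the compact range of $(u,x_2,s)$. So (21) and the failure of (6) persist for small $\chi$ and $\varepsilon_0$.

For $0<t\le4\bar s\varepsilon$, the trial point stays in the region where (20) holds. There, (8) is equivalent to

$$
t\le\frac{2(1-\alpha)|\nabla f_{1,\varepsilon}^{\rm T}d|}{\|d_w\|^2/\varepsilon+\delta^3d_{x_2}^2}=2\bar s\varepsilon\,\big(1.0098+O(\delta)\big),
$$

since $2(1-\alpha)\theta=1.0098$. Thus (8) holds at $t=2\bar s\varepsilon$, which is a power of $\frac12$, and fails at twice this value. It fails at all larger values because $f_{1,\varepsilon}$ is convex. The trial point for $t=2\bar s\varepsilon$ has

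$$
w^+/\varepsilon=u-p+O(\delta^2)=\delta e+O(\delta^2).
$$

It lies in the disc and is strictly feasible for both radii $\varepsilon$ and $\varepsilon/2$. So it is accepted, the radius is halved, and no shift occurs. The new state satisfies

$$
u^+=2\delta e+O(\delta^2),\qquad|s_2^+-\bar s|\le4\delta+O(\delta^2).
$$

The last two conditions of (19) are therefore preserved. The step sizes sum to at most $4\bar s\varepsilon_0$, so $x$ moves by $O(\varepsilon_0)$ in total, and the first two are preserved as well.

By induction, (19) holds at every iteration. The iterates converge to a point with $y^*=v^*=0$ and $x_1^*>\chi$. It is feasible for (1) and satisfies LLSC, but $\partial f/\partial x_1=1-\delta\ne0$ there.

By Remark 1, this is also a run of Algorithm A. Assumption 3 of [2] holds because the run converges, its limit satisfies LLSC, and $\Lambda_k\succeq H$. The other assumptions were verified after (16). □

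*Remark 3* The proof of Lemma 4 in [2] obtains $(y_i^*,v_i^*)=(0,0)$ and regards this as a violation of LLSC. But LLSC concerns $(y_i^*,F_i(x^*,y^*))$, and $v^*=F(x^*,y^*)$ is not known at that stage. In both examples above, $v^*=0<F(x^*,y^*)$. Since LLSC holds at all their feasible points, assuming it on the whole feasible set would not close the gap.

## 6 Conclusions

We have characterized the smoothing schedules for which the safeguarded Li–Zhang algorithm is globally convergent. Under Assumptions 1–2, an unbounded ratio of tail sums to terms guarantees C-stationarity without strict complementarity. A bounded ratio does not guarantee even weak stationarity, and strict complementarity at every feasible point does not help. For halving, the failure can occur on an open set of starting points. Shifting the slack variable of every pair in the disc restores the guarantee for all schedules.

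The counterexamples use specified Hessian estimates that satisfy the hypotheses of [2]. They do not determine the behavior of the particular estimate used in the numerical experiments there.
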